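\documentclass[a4paper,11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{result}{Result}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\M}{\mathcal M}
\newcommand{\med}{\operatorname{med}}

\begin{document}

\title{Reducing stable matching instances to almost bipartite graphs:\\ one extra agent is easy, two are NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study stable matching instances in non-bipartite graphs that have strict preferences and a perfect stable matching. Farczadi and Guri\v{c}anov\'a showed that one can decide in polynomial time whether such an instance has a bipartite subgraph with the same set of stable matchings. We determine how many exceptional agents this result can accommodate. The problem stays polynomial if the subgraph is only required to become bipartite after deleting one agent and a fixed number of edges. With two agents it is NP-complete. More generally, it is NP-hard for \emph{every} hereditary class of target graphs, other than the class of all graphs, that contains the graphs within two vertex deletions of bipartite. Approximation does not help. It is NP-hard to distinguish $n$-agent instances where two deletions suffice from those where every subgraph with the same stable matchings needs $n^{1-\epsilon}$ deletions, even to become $c$-colourable, for any fixed $\epsilon>0$ and $c\ge4$. The algorithm rests on a description of all minimal subgraphs that preserve the set of stable matchings.
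\end{abstract}

\section{Introduction}

A stable matching instance $(G,\prec)$ consists of a graph $G=(V,E)$, whose vertices are called \emph{agents}, and a strict order $\prec_x$ on the neighbours of each agent $x$. We read $y\prec_x z$ as ``$x$ prefers $y$ to $z$'', and write $M(x)$ for the partner of $x$ in a matching $M$. An edge \emph{blocks} $M$ if each of its ends is unmatched or prefers the other end to its partner, and $M$ is \emph{stable} if no edge blocks it \cite{GS}. The \emph{weighted stable matching problem} (wSMP) asks for a stable matching of minimum or maximum total edge weight.

For bipartite graphs, wSMP is a linear program \cite{Rothblum}. For general graphs a stable matching can still be found efficiently when one exists \cite{Irving}, but wSMP is NP-hard \cite{Feder}. One way to connect the two cases is to delete edges without changing the set of stable matchings. We call a spanning subgraph of $G$, with the inherited preferences, \emph{equivalent} if it has exactly the same stable matchings as $G$.

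Farczadi and Guri\v{c}anov\'a \cite{FG} call an instance \emph{bipartite reducible} if it has a bipartite equivalent subgraph. They give a polynomial-time edge elimination procedure that finds such a subgraph whenever one exists. We ask whether the same can be done for a larger class of target graphs.

\subsection{Our contribution and results}

As in \cite{FG}, all instances are assumed to have a perfect stable matching. For a class $\C$ of graphs, an instance is \emph{$\C$-reducible} if it has an equivalent subgraph in $\C$. Let $\B_k$ be the class of graphs that can be made bipartite by deleting at most $k$ vertices. Thus \cite{FG} recognizes the $\B_0$-reducible instances. We first show that one more step is possible.

\begin{result}
For each fixed $\ell$, there is a polynomial-time algorithm that finds an equivalent subgraph that becomes bipartite after deleting one agent and at most $\ell$ edges, or reports that there is none.
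\end{result}

The procedure of \cite{FG} does not achieve this. Its output can contain linearly many disjoint triangles when another equivalent subgraph is one edge away from bipartite. We show instead that the minimal equivalent subgraphs are obtained by taking the edges of all stable matchings, together with one edge from each of some pairwise disjoint \emph{bundles}.

Our main result is that the next step is impossible unless $\mathrm P=\mathrm{NP}$, however generously the target class is enlarged. A class is \emph{hereditary} if it is closed under taking induced subgraphs.

\begin{result}
Let $\C$ be a hereditary class that contains $\B_2$ and is not the class of all graphs. Then deciding $\C$-reducibility is NP-hard. In particular, $\B_k$-reducibility is in P for $k\le1$ and is NP-complete for each $k\ge2$.
\end{result}

This covers, for example, the graphs with at most $c$ disjoint odd cycles for $c\ge2$, and the $K_t$-free graphs and the graphs with no odd $K_t$ minor for $t\ge5$. The number of deleted agents cannot be approximated either.

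\begin{result}
Fix $\epsilon>0$ and $c\ge4$. It is NP-hard to distinguish $\B_2$-reducible instances on $n$ agents from instances in which every equivalent subgraph contains $n^{1-\epsilon}$ vertex-disjoint subgraphs of chromatic number greater than $c$.
\end{result}

These lower bounds concern recognizing reducibility and finding the subgraph. They do not make optimization hard: for fixed $k$, wSMP on $\B_k$-reducible instances can be solved in polynomial time without finding the subgraph (Proposition~\ref{prop:opt}). So of the two conclusions of \cite{FG} about bipartite reducible instances, optimization extends to every fixed $k$, while recognition stops at $k=1$ unless $\mathrm P=\mathrm{NP}$.

\subsection{Related work}

Chen et al.\ \cite{CDHZ} proved that the fractional stable matching polytope is integral exactly when phase one of Irving's algorithm leaves a bipartite graph. Bipartite reducibility \cite{FG} is a strictly weaker condition, and is the closest predecessor of our work.

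For bipartite instances, Eirinakis et al.\ \cite{EMMM} identified the pairs that lie in no stable matching and yet cannot be removed, and computed minimal preference lists in polynomial time. Theorem~\ref{thm:bundles} is a non-bipartite counterpart of their result. Its proof uses rotations \cite{Irving,GI} and medians of stable matchings \cite{GI,CL}. Eppstein \cite{Eppstein} studied the graphs formed by the stably matchable pairs of bipartite instances.

Cheng and Rosenbaum \cite{CR} recently measured the distance from the bipartite case by the \emph{minimum crossing distance} of the rotation poset. They showed that computing this distance is NP-hard, and that both computing it and solving wSMP are fixed-parameter tractable in it. Each fixed value of their parameter can therefore be recognized in polynomial time. Result~2 shows that counting agents in an equivalent subgraph behaves differently.

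Our construction builds on the realization of posets by rotations, due to Irving and Leather \cite{IL}, and on the use of blocking edges to encode conflicts, as in Feder's hardness proof \cite{Feder}. The form of Result~2 is modelled on the theorem of Lewis and Yannakakis for vertex deletion \cite{LY}, although the proof is different. The source of hardness is the hypergraph colouring theorem of Dinur, Regev and Smyth \cite{DRS}.

\section{Preliminaries}

We identify spanning subgraphs with their edge sets. We write $\M(K)$ for the set of stable matchings of $(K,\prec)$, and $\M=\M(G)$. The following facts are standard; see \cite{GI,AR,CL} for (i)--(iii) and \cite{FIM} for (iv).

\begin{lemma}\label{lem:known}
The following hold in any instance.
\begin{enumerate}[(i)]
\item All stable matchings cover the same agents.
\item If $M,N$ are stable and $xy\in M\setminus N$, then one of $x,y$ prefers $M$ to $N$ and the other prefers $N$ to $M$.
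\item If $M_1,M_2,M_3$ are perfect stable matchings, then giving each agent the median of its three partners, counted with multiplicity, yields a stable matching $\med(M_1,M_2,M_3)$.
\item One can decide in polynomial time whether some stable matching avoids a given set of edges.
\end{enumerate}
\end{lemma}

Following \cite{FG}, let $E_M$ be the union of all stable matchings of $G$, and let $\overline H=(V,E_M)$. Let $H$ consist of the edges that each end likes at least as much as its worst edge in $E_M$. This is the graph returned by the procedure of \cite{FG}, which repeatedly deletes an edge outside $E_M$ that is last on some list.

If $E_M\subseteq K\subseteq G$, then $\M\subseteq\M(K)$, so every stable matching of $K$ is perfect. Lemma~\ref{lem:known}(iv) gives two polynomial-time tests.
\begin{itemize}
\item An edge $xy$ is in $E_M$ if and only if some stable matching avoids all other edges at $x$.
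\item A subgraph $K$ is equivalent if and only if $E_M\subseteq K$ and, for every $xy\in G\setminus K$, no stable matching of $K$ avoids all the edges that $x$ or $y$ prefers to $xy$.
\end{itemize}
In particular, $\C$-reducibility is in NP whenever membership in $\C$ is.

A hypergraph is \emph{$c$-colourable} if its vertices can be coloured with $c$ colours so that no hyperedge is monochromatic. It is \emph{linear} if any two hyperedges share at most one vertex.

\begin{theorem}[Dinur, Regev and Smyth \cite{DRS}; Kun \cite{Kun}]\label{thm:drs}
For every fixed $c\ge2$, it is NP-hard to distinguish $2$-colourable $3$-uniform hypergraphs from those that are not $c$-colourable. This remains true for linear hypergraphs.
\end{theorem}

The first sentence is from \cite{DRS}. The second follows from \cite[Theorem 1]{Kun}, which transforms a relational structure in polynomial time into one of girth greater than any fixed number, preserving the existence and non-existence of homomorphisms to all structures up to a fixed size. We use linearity only in Section~\ref{sec:gap}.

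\section{Identifying interchangeable edges}

The graph $H$ can contain many edges that do the same job, as the following example shows.

\begin{example}
Take three disjoint cycles of length $2m\ge4$, in which every agent prefers its successor to its predecessor. Let $L_i$ be one colour class of the $i$th cycle. For $i\ne j$, add all edges between $L_i$ and $L_j$, ranked between the two cycle edges at both ends.

The agents outside $L_1\cup L_2\cup L_3$ are independent and make up half of the graph, so no perfect matching uses an added edge. A perfect matching is stable exactly when at most one of the sets $L_i$ receives its last choices. Hence $H=G$, which contains $m$ disjoint triangles. However, keeping only one added edge between each pair $L_i,L_j$ gives an equivalent subgraph. It becomes bipartite when one of these three edges is deleted.
\end{example}

In general, the edges that matter fall into disjoint groups, and any one edge of a group can stand for the rest.

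\begin{theorem}\label{thm:bundles}
Given an instance with a perfect stable matching, one can compute in polynomial time a family of pairwise disjoint nonempty subsets of $H\setminus E_M$, called bundles, such that the following hold.
\begin{enumerate}[(a)]
\item If $K$ is equivalent, then so is $K\cap H$.
\item A subgraph $K\subseteq H$ is equivalent if and only if it contains $E_M$ and meets every bundle.
\item For each bundle, there are two cycles of $\overline H$ that together contain all ends of its edges.
\end{enumerate}
\end{theorem}

We need some notation. A perfect matching $L$ is \emph{between} $M$ and $M'$ if every agent $x$ ranks $L(x)$ weakly between $M(x)$ and $M'(x)$. Let $d(M,M')$ be the sum, over all $x$, of the absolute difference between the ranks of $M(x)$ and $M'(x)$. If $L$ is between $M$ and $M'$, then $d(M,L)+d(L,M')=d(M,M')$. Distinct $M,M'\in\M$ are \emph{adjacent} if no other member of $\M$ is between them.

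For an edge $xy$, let $D(x,y)$ be the set of perfect matchings $N$ with $y\prec_x N(x)$. We call $D(x,y)$ and $D(y,x)$ the \emph{sides} of $xy$. The edge blocks exactly the perfect matchings that lie in both sides. The median of three matchings lies in a side if and only if at least two of the three do.

If $xy\in H\setminus E_M$, then $D(x,y)$ contains any stable matching that gives $x$ its worst edge in $E_M$, and similarly for $y$. So $D(x,y)\cap\M$ and $D(y,x)\cap\M$ are nonempty, and they are disjoint by stability. We call this unordered pair of sets the \emph{trace} of $xy$.

The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:adjacent}
Let $M,M'\in\M$ be adjacent. Then $M\triangle M'$ is a single cycle. Moreover, if $E_M\subseteq K\subseteq G$ and $N\in\M(K)$, then $\med(M,M',N)\in\{M,M'\}$.
\end{lemma}

\begin{lemma}\label{lem:trace}
\begin{enumerate}[(i)]
\item If $E_M\subseteq K\subseteq H$, then $\M(K)\subseteq\M(\overline H)$.
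\item All edges of $H\setminus E_M$ with a given trace block the same members of $\M(\overline H)$, and their ends lie on two cycles of $\overline H$.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof of Theorem~\ref{thm:bundles}.}
By the definition of $H$, an edge outside $H$ cannot block a perfect matching contained in $H$. So if $K$ is equivalent, then $\M\subseteq\M(K\cap H)\subseteq\M(K)=\M$. This proves (a).

For $N\in\M(\overline H)$, let $b(N)\subseteq H\setminus E_M$ be the set of edges of $G$ that block $N$. Define the bundles to be the inclusion-minimal nonempty sets of the form $b(N)$. By Lemma~\ref{lem:trace}(i), a graph $K$ with $E_M\subseteq K\subseteq H$ is equivalent if and only if it meets every nonempty $b(N)$. Every equivalent subgraph contains $E_M$, so (b) follows.

We next show that all edges of a bundle $b(N)$ have the same trace. Let $e\in b(N)$ have sides $D,D'$. Choose $M\in D\cap\M$ and $M'\in D'\cap\M$ with $d(M,M')$ minimum, and put $N'=\med(M,M',N)\in\M(\overline H)$. Then $e$ blocks $N'$. If an edge blocks $N'$, each of its sides contains two of $M,M',N$. One of these three matchings therefore lies in both sides, and it must be $N$. Thus $b(N')\subseteq b(N)$, and minimality gives $b(N')=b(N)$.

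Let $f\in b(N)$. Since $f$ blocks $N'$, each side of $f$ contains $M$ or $M'$. Since $f$ blocks neither of them, we can name its sides $T,T'$ so that $M\in T\setminus T'$ and $M'\in T'\setminus T$. Suppose that some $L\in D\cap\M$ is not in $T$. Then $\med(M,M',L)$ lies in $D\cap\M$ but not in $T$. It differs from $M$ and is between $M$ and $M'$, so it is closer to $M'$ than $M$ is, a contradiction. Hence $D\cap\M\subseteq T\cap\M$, and likewise $D'\cap\M\subseteq T'\cap\M$. Exchanging the roles of $e$ and $f$ shows that their traces have the same total size, so both inclusions are equalities.

By Lemma~\ref{lem:trace}(ii), every edge with this trace blocks $N$. So each bundle is the set of all edges with one trace. This gives disjointness, and Lemma~\ref{lem:trace}(ii) also gives (c).

To compute the bundles, delete edges from $H$ one at a time as long as the graph stays equivalent. By (b), the resulting graph $K$ consists of $E_M$ and one edge $e$ from each bundle. The bundle of $e$ is the set of $f\in H$ for which $K-e+f$ is equivalent. \qed

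\subsection{Algorithm}

A cycle stays connected when one vertex is deleted. Together with Theorem~\ref{thm:bundles}(c), this turns each bundle into a constraint on at most two Boolean variables.

\begin{theorem}\label{thm:one}
Fix $\ell\ge0$. Given an instance with a perfect stable matching, one can find in polynomial time an equivalent subgraph that becomes bipartite after deleting one agent and at most $\ell$ edges, or determine that none exists.
\end{theorem}

\begin{proof}
Try every agent $z$, every set $Y$ of at most $\ell$ edges of $H-z$, and every assignment of two colours to the ends of the edges of $Y$. Given a $2$-colouring of $V\setminus\{z\}$, call an edge \emph{harmless} if it contains $z$, lies in $Y$, or has ends of different colours. By Theorem~\ref{thm:bundles}(a,b), the desired subgraph exists if and only if one of the trials extends to a colouring in which
\begin{enumerate}[(1)]
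\item every edge of $E_M$ is harmless, and
\item every bundle contains a harmless edge.
\end{enumerate}
In that case we return the harmless edges of $H$.

Condition (1) says that each component of $\overline H-z-Y$ is properly coloured. Discard the trial if this is impossible. Otherwise, the colouring is determined on each component that contains an end of an edge of $Y$. Every other component is \emph{free}: it has two colourings, which we encode by a Boolean variable.

For a cycle $C$ of $\overline H$, either $C-z-Y$ is connected, or each of its components contains an end of an edge of $Y$. So $C$ meets at most one free component. By Theorem~\ref{thm:bundles}(c), condition (2) for one bundle depends on at most two variables. Each trial is therefore an instance of 2-SAT. \qed
\end{proof}

\section{Proving hardness from two agents on}

In this section we prove the following theorem, and deduce Result~2 from it.

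\begin{theorem}\label{thm:main}
Fix $k\ge2$ and a graph $F\in\B_{k+1}\setminus\B_k$. Among instances with a perfect stable matching, it is NP-hard to distinguish those that are $\B_k$-reducible from those in which every equivalent subgraph contains $F$ as an induced subgraph.
\end{theorem}

\subsection{Encoding choices of edges}

Deleting two agents can cut a cycle in two. We show that the same two agents can cut arbitrarily many cycles, in such a way that the pieces can be coloured independently.

\begin{definition}
A \emph{fork} $(a;x,y)$ is a pair of edges $ax,ay$ with $x\ne y$. Its \emph{centre} is $a$ and its \emph{leaves} are $x,y$. A \emph{fork system} is a graph $J$ with two distinguished vertices $u,v$ and pairwise edge-disjoint forks $f_1,\dots,f_m$ in $J-\{u,v\}$, such that
\begin{equation}\label{eq:order}
\text{if the centre of $f_i$ is a leaf of $f_j$, then $j<i$.}
\end{equation}
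The edges of $J$ in no fork are \emph{fixed}. A \emph{selection} is a spanning subgraph of $J$ that contains all fixed edges and at least one edge of each fork.
\end{definition}

\begin{lemma}\label{lem:encode}
Given a fork system $J$, one can construct in polynomial time an instance $(G,\prec)$ with $O(|V(J)|+m)$ agents and a perfect stable matching, where $G=G_0\cup J$, such that the following hold.
\begin{enumerate}[(a)]
\item The graph $G_0$ is bipartite, $V(J)$ is independent in $G_0$, and each component of $G_0-\{u,v\}$ contains at most one vertex of $J$.
\item The equivalent subgraphs of $G$ are exactly the graphs $G_0\cup S$, where $S$ is a selection.
\end{enumerate}
Consequently, each selection $S$ is an induced subgraph of $G_0\cup S$. If $\{u,v\}\subseteq Z\subseteq V(J)$ and $S-Z$ is bipartite, then so is $(G_0\cup S)-Z$.
\end{lemma}

\begin{proof}
The last two assertions follow from (a), since a colour given to one vertex of a connected bipartite graph extends to a proper $2$-colouring. We now give the construction and prove (a) and (b).

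\smallskip\noindent\emph{The graph $G_0$.}
Every agent will be a \emph{man} or a \emph{woman}. The \emph{main agents} are the vertices of $J$ and $2m+2$ \emph{dummies}. The agent $v$ is a woman, and all other main agents are men. We introduce the following symbols, called \emph{rotations}, each involving some main agents:
\begin{enumerate}
\item $\alpha_a$ for each $a\in V(J)$, involving only $a$;
\item $\rho_1,\dots,\rho_{2m+1}$, each involving $u$, $v$ and two more agents $x,y$. For $\rho_{2i}$ these are the leaves of $f_i$. For odd indices they are two dummies used nowhere else;
\item $\beta_a$ for each $a\in V(J)\setminus\{v\}$, involving only $a$;
\item $\gamma_m,\gamma_{m-1},\dots,\gamma_1$, where $\gamma_i$ involves only the centre of $f_i$.
\end{enumerate}
The rotations are ordered as listed, and arbitrarily within the first and third groups.

A main agent $a$ involved in $d$ rotations gets \emph{helpers} $a^0,\dots,a^d$ of the opposite sex. In the $j$th rotation involving $a$, write $a^-=a^{j-1}$ and $a^+=a^j$. Each rotation $\sigma$ has a cycle $C_\sigma$. If $\sigma$ involves only $a$, then
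\[
C_\sigma=(a,\ a^-,\ c,\ a^+),
\]
where $c$ is a new agent of the same sex as $a$. If $\sigma$ involves $u,v,x,y$, then
\[
C_\sigma=(u,\ u^-,\ c,\ x^+,\ x,\ x^-,\ v^-,\ v,\ v^+,\ y^+,\ y,\ y^-,\ c',\ u^+),
\]
where $c,c'$ are new men. The edges of $C_\sigma$ are alternately \emph{old} and \emph{new} in $\sigma$, starting with an old edge. Thus $aa^-$ is always old and $aa^+$ is always new. Let $G_0$ be the union of these cycles. Each of its edges joins a man to a woman, and none joins two main agents.

For a main agent $a\notin\{u,v\}$, let $T_a$ be the union of the paths through $a$ that remain of the cycles after deleting $u$ and $v$. Two of these graphs can meet only in helpers of $u$ and $v$. This happens only because the path through $y$ in $C_{\rho_j}$ shares its ends with the path through $x$ in $C_{\rho_{j+1}}$. One of these two paths belongs to a dummy, and the graph $T_a$ of a dummy meets at most one other such graph. The rest of $G_0-\{u,v\}$ consists of three pendant paths, coming from $\alpha_u,\alpha_v,\beta_u$. This proves (a).

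\smallskip\noindent\emph{The preferences.}
The only edges on two cycles are the edges $aa^j$ with $0<j<d$. Such an edge is new in the $j$th rotation of $a$ and old in the next. Consider any agent, main or not, and let it lie on the cycles of $\sigma_1<\dots<\sigma_d$. Its edges in $G_0$ form a sequence $e_0,\dots,e_d$, where $e_{j-1}$ is old and $e_j$ is new in $\sigma_j$. We call the position between $e_{j-1}$ and $e_j$ the agent's \emph{gap} $\sigma_j$.

Insert the edges of $J$ into these sequences as in the middle column below, ordering edges in the same gap arbitrarily. Men prefer earlier edges and women prefer later edges. The last column is explained next.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{l|l|l}
edge of $J$ & gaps & blocks $M_I$ exactly when\\ \hline
fixed edge $av$ & $\alpha_a$ at $a$, $\alpha_v$ at $v$ & $\alpha_a\in I$ and $\alpha_v\notin I$\\
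other fixed edge $ab$ & $\beta_a$ at $a$, $\beta_b$ at $b$ & $\beta_a,\beta_b\in I$\\
either edge of $f_i$ & $\gamma_i$ at the centre, $\rho_{2i}$ at the leaf & $\gamma_i,\rho_{2i}\in I$
\end{tabular}
\end{center}

\noindent\emph{The matchings $M_I$.}
A set $I$ of rotations is \emph{closed} if, with each rotation, it contains all earlier rotations that share a main agent with it. A closed set contains an initial segment $\sigma_1,\dots,\sigma_j$ of the rotations through each agent. Assign the edge $e_j$ to that agent.

An edge of $G_0$ is assigned to one of its ends exactly when the rotation in which it is new, if any, is in $I$, and the rotation in which it is old, if any, is not. This condition is the same at both ends, so we obtain a perfect matching $M_I$. If a man prefers $e\in G_0$ to his edge in $M_I$, then $e$ is old in a rotation of $I$, so the woman of $e$ also has a later edge. Hence no edge of $G_0$ blocks $M_I$. The edges of $J$ block it as shown in the table.

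Let $I_\sigma$ be the smallest closed set containing $\sigma$ and $\alpha_v$. Apart from rotations $\alpha_a$,
\begin{itemize}
\item $I_{\alpha_a}$ contains nothing;
\item $I_{\rho_j}$ contains only $\rho_1,\dots,\rho_j$;
\item $I_{\beta_a}$ contains only $\beta_a$ and some of the $\rho_j$;
\item $I_{\gamma_i}$ contains only one $\beta_a$, some $\gamma_j$ with $j\ge i$, and some $\rho_j$ with $j<2i$.
\end{itemize}
The last statement uses \eqref{eq:order}. By the table, $M_\emptyset$ and all the $M_{I_\sigma}$ are stable in $G$. An edge that is new in $\sigma$ lies in $M_{I_\sigma}$, because a rotation in which it is old comes after $\sigma$ and is not $\alpha_v$. An edge of $G_0$ that is never new lies in $M_\emptyset$. So every edge of $G_0$ is in a stable matching of $G$, and every equivalent subgraph contains $G_0$.

\smallskip\noindent\emph{Claim: if $G_0\subseteq K\subseteq G$, then every $N\in\M(K)$ equals $M_I$ for some closed $I$.}

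The matching $N$ is perfect, since $M_\emptyset\in\M(K)$. There are equally many men and women, and no two women are adjacent. So $N$ has no edge between two men.

Say that an agent of $C_\sigma$ is \emph{before} $\sigma$ if its edge in $N$ is its old edge in $\sigma$ or an earlier one. Say that it is \emph{after} $\sigma$ if this edge is its new edge in $\sigma$ or a later one. Each $e\in C_\sigma$ joins a man to a woman and lies in a stable matching of $K$. By Lemma~\ref{lem:known}(ii), either $e\in N$, or both ends have earlier edges in $N$, or both have later ones. Thus the ends of an old edge agree on whether they are before $\sigma$, and the ends of a new edge agree on whether they are after $\sigma$.

Suppose that $N$ contains a fixed edge $av$. Then $a$ is neither before nor after $\alpha_a$. The other three agents of $C_{\alpha_a}$ meet no edge of $J$, so each of them is either before or after $\alpha_a$. Going around the cycle, we find in turn that $a^-$, $c$, $a^+$ and $a$ are after $\alpha_a$, a contradiction.

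Hence $N\subseteq G_0$. So for each $\sigma$, the agents of $C_\sigma$ are all before $\sigma$ or all after it. The rotations of the second kind form a closed set $I$ with $N=M_I$. This proves the claim.

\smallskip
The two edges of a fork block the same matchings $M_I$. By the claim, $G_0\cup S$ is therefore equivalent for every selection $S$. Conversely, consider the closed sets
\[
\{\alpha_a\},\qquad I_{\beta_a}\cup I_{\beta_b},\qquad I_{\rho_{2i}}\cup I_{\gamma_i},
\]
for a fixed edge $av$, another fixed edge $ab$, and a fork $f_i$. The corresponding matchings are blocked by exactly $av$, exactly $ab$, and exactly the two edges of $f_i$, respectively. So an equivalent subgraph contains every fixed edge and meets every fork. This proves (b). \qed
\end{proof}

\subsection{Forcing a prescribed subgraph}

Fix $k\ge2$ and $s\ge1$, and write $[s]=\{1,\dots,s\}$. Let $F^*$ be the complete multipartite graph with parts
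\[
\{a_1\},\ \dots,\ \{a_k\},\ \{h\},\ \{p_1,\dots,p_s\},\ \{q_1,\dots,q_s\}.
\]
We build a fork system whose vertices have \emph{types} in $V(F^*)$. A \emph{typed copy} of $F^*$ is a copy in which every vertex of $F^*$ is represented by a vertex of that type. The types will let us pass to an induced copy of any spanning subgraph of $F^*$.

\begin{lemma}\label{lem:force}
Given a $3$-uniform hypergraph $X$, one can construct in polynomial time a fork system $J^*$ with typed vertices, and a set $Z\supseteq\{u,v\}$ of $k$ vertices, such that the following hold.
\begin{enumerate}[(a)]
\item If $X$ is $2$-colourable, then $S-Z$ is bipartite for some selection $S$.
\item If $X$ is not $2s$-colourable, then every selection contains a typed copy of $F^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with vertices $a_1=u$, $a_2=v$, $a_3,\dots,a_k$ and $h$, each of its own type, and let $Z=\{a_1,\dots,a_k\}$. Fix an order of the three vertices of each hyperedge. The rest of $J^*$ is built in three steps.
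\begin{enumerate}
\item For every $x\in V(X)$ and $(i,j)\in[s]^2$, add $2(2s)^s$ forks with centre $h$, each with two new leaves. The first leaf has type $q_i$ and is placed in a set $Q(x,0)$. The second has type $q_j$ and is placed in $Q(x,1)$.
\item Consider every hyperedge $(x,y,z)$, every $b\in\{0,1\}$, every set $\mu$ of disjoint pairs in $Q(x,b)\times Q(y,b)$, and every $(i,j)\in[s]^2$. For each such choice add a \emph{gadget}, consisting of
\begin{itemize}
\item a new vertex $p$ of type $p_i$ and a new vertex $p'$ of type $p_j$;
\item the fork $(h;p,p')$, and the forks $(p;q,q')$ for all $(q,q')\in\mu$;
\item fixed edges from $p'$ to all of $Q(z,b)$.
\end{itemize}
\item Join each vertex of $Z$ to all other vertices by fixed edges.
\end{enumerate}
The sets $Q(x,b)$ have constant size, so this takes polynomial time. The forks are edge-disjoint, and \eqref{eq:order} holds if the forks with centre $h$ are listed first.

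For (a), let $\chi:V(X)\to\{0,1\}$ be a proper colouring. Working modulo $2$, give $h$ the colour $0$ and give $Q(x,b)$ the colour $\chi(x)+b$. In each gadget, give $p$ the colour $\chi(z)+b$ and give $p'$ the other colour. Every fixed edge that avoids $Z$ has ends of different colours. No fork is monochromatic: the forks with centre $h$ have leaves of different colours, and the other forks carry the colours of a hyperedge, shifted by $b$. The edges meeting $Z$ and the edges with ends of different colours thus form the required selection.

For (b), suppose that a selection $S$ contains no typed copy of $F^*$. Adjacency below refers to $S$. We use the following observation twice.
\begin{itemize}
\item[$(*)$] Let a vertex be the centre of $2r$ forks for each $(i,j)\in[s]^2$, with first leaf of type $q_i$ and second leaf of type $q_j$, all leaves being distinct. Then it is adjacent to $r$ first leaves of each type $q_1,\dots,q_s$, or to $r$ second leaves of each of these types.
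\end{itemize}
Indeed, if it is adjacent to fewer than $r$ first leaves of type $q_i$, then for every $j$ it is adjacent to at least $r$ second leaves of the forks for $(i,j)$.

For each $x\in V(X)$ we maintain a bit $b(x)$, a \emph{level} $\lambda(x)\in\{0,\dots,s\}$, and the following sets:
\begin{itemize}
\item a set $P(x)$ of neighbours of $h$, one of each type $p_1,\dots,p_{\lambda(x)}$;
\item for each $i\in[s]$, a set $U_i(x)\subseteq Q(x,b(x))$ of $(2s)^{s-\lambda(x)}$ vertices of type $q_i$, each adjacent to $h$ and to all of $P(x)$.
\end{itemize}
Applying $(*)$ to the forks of step 1 provides such data with all levels equal to $0$. No level can reach $s$, since then $Z$, $h$, $P(x)$ and the sets $U_i(x)$ would form a typed copy of $F^*$. We obtain a contradiction by showing that one level can always be raised while the others stay the same.

The map $x\mapsto(b(x),\lambda(x))$ takes at most $2s$ values. Since $X$ is not $2s$-colourable, it has a constant value $(b,\lambda)$ on some hyperedge $(x,y,z)$. Put $r=(2s)^{s-\lambda-1}$, and split each $U_i(x)$ and each $U_i(y)$ into $s$ parts of size $2r$. For all $i,j$, pair the $j$th part of $U_i(x)$ bijectively with the $i$th part of $U_j(y)$. Let $\mu$ be the set of these pairs.

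Consider the $s$ gadgets for $(x,y,z)$, $b$, $\mu$ and $(\lambda+1,j)$, where $j\in[s]$. If all their vertices $p'$ were adjacent to $h$, they would form a typed copy of $F^*$ with $Z$, $h$ and one vertex of each $U_i(z)$. So in one of these gadgets the vertex $p$, which has type $p_{\lambda+1}$, is adjacent to $h$. By $(*)$, it has $r$ neighbours in every $U_i(x)$, or $r$ neighbours in every $U_i(y)$. In the first case, add $p$ to $P(x)$ and replace each $U_i(x)$ by $r$ such neighbours. This raises the level of $x$. In the second case, do the same for $y$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Since $F\in\B_{k+1}$, adding isolated vertices to $F$ gives a spanning subgraph $F'$ of $F^*$, for some constant $s$. We reduce from Theorem~\ref{thm:drs} with $c=2s$. Given $X$, construct $J^*$ and $Z$ as in Lemma~\ref{lem:force}. Call an edge of $J^*$ \emph{relevant} if the types of its ends are adjacent in $F'$. Let $J$ be the fork system on the same vertices that consists of the relevant fixed edges and the forks with two relevant edges. Let $(G,\prec)$ be obtained from $J$ by Lemma~\ref{lem:encode}.

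If $X$ is $2$-colourable, intersect $J$ with the selection from Lemma~\ref{lem:force}(a). This gives a selection $S$ of $J$ with $S-Z$ bipartite. By Lemma~\ref{lem:encode}, the graph $G_0\cup S$ is equivalent and belongs to $\B_k$.

Now suppose that $X$ is not $2s$-colourable, and let $G_0\cup S$ be any equivalent subgraph. Adding all irrelevant edges of $J^*$ to $S$ gives a selection of $J^*$, which contains a typed copy of $F^*$. The relevant edges of this copy lie in $S$, and $S$ has no irrelevant edges. So the vertices of the copy induce $F'$ in $S$, and hence in $G_0\cup S$. In particular, $G_0\cup S$ contains an induced copy of $F$. \qed

\begin{corollary}\label{cor:all}
If $\C$ is hereditary, contains $\B_2$, and is not the class of all graphs, then $\C$-reducibility is NP-hard. It is NP-complete if, in addition, membership in $\C$ is in NP.
\end{corollary}

\begin{proof}
Every graph lies in some $\B_k$. So there is a largest $k$ with $\B_k\subseteq\C$, and $k\ge2$. Apply Theorem~\ref{thm:main} to a graph $F\in\B_{k+1}\setminus\C$. Instances of the first kind are $\C$-reducible. Instances of the second kind are not, because $\C$ is hereditary. \qed
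\end{proof}

\section{Approximation and optimization}\label{sec:gap}

Lemma~\ref{lem:encode} uses the same two agents however large the fork system is. This yields the gap in Result~3.

\begin{theorem}\label{thm:gap}
Fix $\epsilon>0$ and $c\ge4$. Among instances on $n$ agents with a perfect stable matching, it is NP-hard to distinguish those that are $\B_2$-reducible from those in which every equivalent subgraph contains at least $n^{1-\epsilon}$ vertex-disjoint subgraphs that are not $c$-colourable.
\end{theorem}

\begin{proof}
We may assume $\epsilon<1$. Let $X$ be a linear $3$-uniform hypergraph, and order its vertices. Turn each hyperedge into a fork centred at its first vertex. These forks are edge-disjoint by linearity, and listing them in the order of their centres gives \eqref{eq:order}. Let $J$ consist of $R$ disjoint copies of this system and two isolated vertices $u,v$, and apply Lemma~\ref{lem:encode}. The instance has $n\le tR$ agents, where $t=O(|V(X)|+|E(X)|)$ does not depend on $R$. Taking $R=\lceil t^{1/\epsilon}\rceil$ gives $n\le R^{1+\epsilon}$, and hence $R\ge n^{1-\epsilon}$.

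If $X$ is $2$-colourable, the edges with ends of different colours form a bipartite selection, so the instance is $\B_2$-reducible. On the other hand, a proper $c$-colouring of a selection on any one copy is a proper colouring of $X$. So if $X$ is not $c$-colourable, each of the $R$ copies induces a graph that is not $c$-colourable in every equivalent subgraph. Theorem~\ref{thm:drs} completes the proof. \qed
\end{proof}

In contrast, the optimization result of \cite{FG} extends by guessing the partners of the exceptional agents. The proof is in the Appendix.

\begin{proposition}\label{prop:opt}
For each fixed $k$, wSMP can be solved in polynomial time on $\B_k$-reducible instances with a perfect stable matching, even if no equivalent subgraph in $\B_k$ is given.
\end{proposition}

\section*{Appendix}

\subsubsection*{Proof of Lemma~\ref{lem:adjacent}.}
The first part is the usual rotation argument. Let $A$ be the set of agents who prefer $M$ to $M'$, and $A'$ the set of those who prefer $M'$ to $M$. By Lemma~\ref{lem:known}(ii), both matchings pair $A$ bijectively with $A'$.

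For $a\in A$, let $g(a)$ be the favourite of $a$ among the neighbours $b\in A'$ with $a\prec_b M(b)$. The agent $M'(a)$ is such a neighbour, and $M$ is stable, so
\[
M(a)\prec_a g(a)\preceq_a M'(a).
\]
For $b=g(a)$, the stability of $M'$ then gives $M'(b)\preceq_b a\prec_b M(b)$.

Let $R\subseteq A$ be a cycle of the map $a\mapsto M(g(a))$. Obtain $L$ from $M$ by rematching each $a\in R$ to $g(a)$. Then $L$ is a perfect matching between $M$ and $M'$, and $L\ne M$.

Suppose that $xy$ blocks $L$. If neither end is in $A$, both like $L$ at least as much as $M$, so $xy$ blocks $M$. If neither end is in $A'$, it similarly blocks $M'$. So we may assume that $x\in A$ and $y\in A'$. Then $x\prec_y L(y)\preceq_y M(y)$, and hence $L(x)\preceq_x g(x)\preceq_x y$, a contradiction. Thus $L$ is stable, and adjacency gives $L=M'$. It follows that $R=A$, that $g(a)=M'(a)$ for all $a\in A$, and that $M\triangle M'$ is a single cycle.

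Now let $P=\med(M,M',N)\in\M(K)$. It is between $M$ and $M'$, so it agrees with both outside $A\cup A'$. Suppose that $a\in A$ and $b=P(a)\ne M(a)$. Then $a$ prefers $M$ to $P$. By Lemma~\ref{lem:known}(ii) applied in $K$, we have $a\prec_b M(b)$, and so $b\in A'$. Hence $M'(a)=g(a)\preceq_a b\preceq_a M'(a)$, that is, $b=M'(a)$. Thus $P$ is a perfect matching contained in $M\cup M'$, and it equals $M$ or $M'$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:trace}.}
Let $xy\in H\setminus E_M$ and $D=D(x,y)$. Both $\M\setminus D$ and $\M\cap D$ are nonempty. Choose $M\in\M\setminus D$ and $M'\in\M\cap D$ with $d(M,M')$ minimum. They are adjacent, since a third stable matching between them could replace one of them. As $xy\notin E_M$, we have $M(x)\prec_x y\prec_x M'(x)$.

(i) If some $N\in\M(K)$ contained $xy$, then so would $\med(M,M',N)$, contrary to Lemma~\ref{lem:adjacent}. So every $N\in\M(K)$ is contained in $E_M$, and is therefore stable in $\overline H$.

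(ii) Any edge with the same trace as $xy$ can be written as $x'y'$ with $D(x',y')\cap\M=D\cap\M$. Then $D(x',y')$ contains $M'$ but not $M$, so $x'$ lies on the cycle $M\triangle M'$ of $\overline H$. For $N\in\M(\overline H)$, Lemma~\ref{lem:adjacent} gives
\[
N\in D(x',y')\iff\med(M,M',N)\in D(x',y')\iff\med(M,M',N)=M'.
\]
The last condition does not depend on $x'y'$. The same argument applied to $D(y,x)$ handles the other sides, and puts all the ends $y'$ on a second cycle. \qed

\subsubsection*{Proof of Proposition~\ref{prop:opt}.}
Let $P$ be a matching that extends to a stable matching of $G$; this can be tested by Lemma~\ref{lem:known}(iv). Obtain $G_P$ from $G$ by deleting $V(P)$, and every edge $xy$ for which $x$ has a neighbour $z\in V(P)$ with $x\prec_z P(z)$ and $z\prec_x y$. If $P\cup N\in\M$, with $N$ disjoint from $P$, then $N$ is a perfect stable matching of $G_P$.

Conversely, let $N$ be any perfect matching of $G_P$. No edge outside $G_P$ blocks $P\cup N$. For edges inside $V(P)$, this holds because $P$ extends to a stable matching. For the other deleted edges, it holds because each agent $x$ as above prefers $N(x)$ to $z$. It follows that, for every equivalent $K$, including $K=G$,
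\[
\M(K\cap G_P)=\{M\setminus P:\ M\in\M,\ P\subseteq M\}.
\]
So $K\cap G_P$ is an equivalent subgraph of $G_P$. If $K-Z$ is bipartite and $P$ covers $Z$, then $G_P$ is bipartite reducible.

For each set $Z$ of at most $k$ agents, list the $O(n^k)$ extendable matchings $P$ that cover $Z$ and whose edges all meet $Z$. For some $Z$, all the instances $G_P$ are bipartite reducible. By \cite{FG}, we can detect this and solve wSMP on each of them in polynomial time. Every stable matching contains one of the listed matchings $P$, so the best of the resulting matchings $P\cup N$ is optimal. \qed

\end{document}
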